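\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Id}{Id}
\newcommand{\kl}[2]{\KL(#1\,\Vert\,#2)}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{Transport shapes recover the topology of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Carlsson and Carlsson attach to a positive stochastic matrix a Kullback-Leibler potential $\psi$ on the probability simplex, and show that its super-level sets are homotopy equivalent to condensed ``transport shapes.'' This leaves open whether these spaces have the topology of the source of the data. We prove that they do. For the stochastic neighbors walk on a sample from a closed $d$-manifold $M$, with entropy $H$ and time $t$ in a range that allows polylogarithmic perplexity, there is a sharp threshold at $H+\frac d2\log(t/e)$. The super-level sets are empty above it, and have exactly the homotopy type of $M$ throughout any bounded window below it. This survives noise of constant relative size in every entry, together with adversarial short circuits. For density estimators with moving kernels, such as Langevin kernels, we recover the homotopy type of every regular super-level set of the density, which settles on closed manifolds a problem raised by those authors. Both results follow from one reconstruction theorem, whose local hypothesis is in the cut norm. Finally, for an arbitrary bounded kernel, we show that the homotopy type at all but finitely many levels is locally constant in the cut distance.
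\end{abstract}

\section{Introduction}

To trust a low-dimensional model of a point cloud, one needs to know that it has the shape of the space from which the points were drawn. This is hard to ensure when the data are seen only through a random walk or a similarity matrix, which supplies no coordinates and whose individual entries may be unreliable. The purpose of this paper is to prove such a guarantee for the transport construction of E.~Carlsson and J.~Carlsson \cite{CC}.

Given a positive stochastic matrix $Q=(q_{ij})$ and coefficients $c_i>0$, they consider the potential
\begin{equation}\label{eq:psi}
\psi(p)=\log\sum_i c_i\exp(-\kl{p}{q_{i\bullet}})
\end{equation}
on the open probability simplex, its super-level sets $\PP(a)=\{\psi\geq a\}$, and a transport map $T$. Their Theorem 1 states that $\PP(a)$ is homotopy equivalent to the \emph{transport shape} $T(\PP(a))$, and to a super-level set of a conjugate function. All three spaces are built from $Q$. They are related to a density on the data only for Gaussian kernels of one fixed covariance, where Legendre duality applies \cite{CCalpha}. Two questions remain. Does the pipeline of \cite{CC} recover the manifold underlying a point cloud, as the experiments there suggest? And does the construction recover the super-level sets of a general density from \emph{moving} kernels, such as those of a Markov process? The second question is raised in the introduction of \cite{CC}, and heat kernels are suggested already in \cite[Section 2.1]{CCalpha}.

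We answer both for closed manifolds $M$. Theorem \ref{thm:main} applies to kernels that look Gaussian at small scales after averaging. It says that one application of $T$ moves all of $\PP(a)$ close to a copy of $M$ in the simplex, on which $\psi$ is nearly the log-density, and that $\PP(a)$ has the correct homotopy type at a single level. Corollary \ref{cor:moving} applies this to moving kernels. Theorem \ref{thm:sne} applies it to the exponentiated stochastic neighbors walk, and tells the user which level to choose. Theorem \ref{thm:cut} treats data with no manifold structure.

Classical reconstruction theorems assume that the sample is close to $M$ in the Hausdorff or Gromov-Hausdorff distance \cite{NSW,Lat}; see \cite{OW} for a filtered version. A single false edge between distant points changes the homology of a Rips complex. When Euclidean coordinates are available, outliers can be handled as in \cite{CCM,KR}, and the homology of a super-level set of the density can be estimated from the map between two levels \cite{BMT}. Independent errors in distances can be removed by clustering and averaging \cite{FILN,HJM}. Our results need no coordinates and no cleaning step, and they allow most entries to be wrong by a constant factor.

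Several ingredients have precedents. The use of a barycenter and linear homotopies in a space of measures comes from the theory of metric thickenings \cite{AAF,AMMW}. The map $T$ is the coordinate ascent iteration of mean-field inference \cite{WJ}, and the maximum of a mean-field functional is known to be continuous in the cut distance \cite{BCLSV}; here we control the topology of its level sets. The limiting generators of adaptive walks are identified in \cite{THJ}, and the asymptotics of perplexity-based bandwidths in \cite{MP}. Cheng and Wu \cite{CW} compare a fixed-bandwidth walk with the heat semigroup one step at a time, obtaining additive errors on bounded test functions. Since $\psi$ depends on $\log q_{ij}$, we need a multiplicative and entrywise version of that comparison, which is Lemma \ref{lem:llt}.

In Sections \ref{sec:transport} and \ref{sec:proof} we state and prove Theorem \ref{thm:main} and Corollary \ref{cor:moving}. Section \ref{sec:sne} treats stochastic neighbors, and Section \ref{sec:cut} treats arbitrary kernels.

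\section{Transport construction for general kernels}\label{sec:transport}

We first put matrices and continuous kernels on the same footing. A \emph{kernel} consists of nonzero finite measure spaces $(X,\mu)$, $(Y,\nu)$ and a bounded measurable function $W$ on $X\times Y$. Write
\[
Wp(x)=\int W(x,y)p(y)\,d\nu(y),\qquad W^*u(y)=\int W(x,y)u(x)\,d\mu(x),
\]
and define the \emph{cut norm} $\|W\|_\square=\sup_{|f|,|g|\leq1}\int f\cdot Wg\,d\mu$. Let $\Delta\subset L^\infty(\nu)$ be the set of probability densities bounded away from zero. We write $[f]$ for the normalization of a positive function to a probability density, and $\Ent(p)=-\int p\log p$. Set
\begin{equation}\label{eq:def}
\psi(p)=\Ent(p)+\log\int e^{Wp}d\mu,\qquad Up=[e^{Wp}],\qquad Tp=[e^{W^*Up}],
\end{equation}
and $\PP(a)=\{p\in\Delta:\psi(p)\geq a\}$. If $\mu=(c_i)$, $\nu$ is counting measure and $W=\log q_{ij}$, these are \eqref{eq:psi} and the transport map of \cite{CC}. Rescaling $\mu$ or $\nu$, or adding a constant to $W$, only shifts $\psi$ by a constant. The derivative of $\psi$ at $p$ is $v\mapsto\int v\log(Tp/p)\,d\nu$, so the critical points of $\psi$ are the fixed points of $T$.

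Now let $M$ be a closed connected Riemannian manifold of dimension $d\geq1$, and let $\rho\geq0$ be a smooth function on it. For a scale $h>0$ put
\[
r(x,y)=\dist(x,y)/h,\qquad \xi_z(y)=h^{-1}\log_z y,\qquad B_z(b)=\{y:r(z,y)\leq b\}.
\]
Here $\log_zy$ is the initial velocity of a shortest geodesic from $z$ to $y$, chosen measurably, and $T_zM$ is identified with $\R^d$ by an orthonormal frame. We consider a sequence of kernels with $X,Y\subset M$ and scales $h\to0$. The index is suppressed, and constants do not depend on it.

\begin{defn}\label{def:gauss}
The sequence is \emph{locally Gaussian with density $\rho$} if the following hold.
\begin{itemize}
\item[(A1)] For every continuous compactly supported $f$ on $\R^d$, uniformly in $z$ and the frame,
\[
\int f(\xi_z)\,d\mu\to\frac{\rho(z)}{(2\pi)^{d/2}}\int_{\R^d}f,\qquad
\int f(\xi_z)\,d\nu\to\frac{1}{(2\pi)^{d/2}}\int_{\R^d}f .
\]
\item[(A2)] For every $b$, we have $\sup_z\|(W+r^2/2)1_{B_z(b)\times B_z(b)}\|_\square\to0$.
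\item[(A3)] We have $-C(1+r)^\ell\leq W\leq C$ for some $C,\ell$. There is a set $S\subset X\times Y$, whose horizontal and vertical sections have measure tending uniformly to zero, such that $e^W\leq C_A(1+r)^{-A}$ outside $S$ for every $A$.
\end{itemize}
It is locally Gaussian \emph{to first order} if in addition:
\begin{itemize}
\item[(A4)] We have $|W+r^2/2|\leq Ch(1+r)^\ell$. For some continuous function $\omega$ on $TM$ of polynomial growth, $h^{-1}(W+r^2/2)-\omega(x,\xi_x(y))\to0$ uniformly on each set $\{r\leq b\}$.
\item[(A5)] Uniformly in $z$,
\[
\int\xi_ze^{-|\xi_z|^2/2}d\mu=h\nabla\rho(z)+o(h),\qquad\int\xi_ze^{-|\xi_z|^2/2}d\nu=o(h).
\]
\end{itemize}
\end{defn}

The set $S$ holds the short circuits. No symmetry or reversibility is assumed.

Let $M(a)=\{z:\rho(z)\geq e^a\}$, and define $\theta:M\to\Delta$ by $\theta(z)=[e^{-r(z,\cdot)^2/2}]$. Fix any smooth embedding $M\subset\R^D$, and let $\beta(p)$ be the point of $M$ nearest to the mean $\int y\,Tp(y)\,d\nu(y)$. This is defined and continuous wherever the mean lies in a tubular neighborhood of $M$. We can now state the main theorem.

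\begin{thm}\label{thm:main}
Suppose the kernels are locally Gaussian with density $\rho$. Fix $R,\epsilon>0$ and a compact interval $I$. Then the following hold for all sufficiently small $h$.
\begin{enumerate}
\item\label{it:cond} For every $p\in\PP(-R)$,
\[
\kl{\theta\beta(p)}{Tp}\leq\epsilon,\qquad|\psi(Tp)-\log\rho(\beta(p))|\leq\epsilon .
\]
\item\label{it:inter} For every $a\geq-R$ we have continuous maps $\theta:M(a)\to\PP(a-\epsilon)$ and $\beta:\PP(a)\to M(a-\epsilon)$. The composites $M(a)\to M(a-2\epsilon)$ and $\PP(a)\to\PP(a-2\epsilon)$ are homotopic to the inclusions.
\item\label{it:low} If $e^a<\min\rho$ for all $a\in I$, then $\PP(a)\simeq M$ for all $a\in I$.
\item\label{it:reg} If the kernels are locally Gaussian to first order and $e^a$ is a regular value of $\rho$ for all $a\in I$, then $\PP(a)\simeq M(a)$ for all $a\in I$.
\end{enumerate}
In items \ref{it:low} and \ref{it:reg}, $\psi$ has no critical value in $I$.
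\end{thm}

Item \ref{it:cond} makes precise the idea that $T$ collapses the noisy directions. Item \ref{it:inter} is an interleaving, so the barcode of $\psi$ converges to that of $\log\rho$ on bounded windows. An interleaving alone would allow many short bars at every level. Items \ref{it:low} and \ref{it:reg} show that none of them meets $I$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Deformations by the transport map}

In this subsection the kernel is arbitrary. For matrices, the case $s=1$ of the first lemma is \cite[Lemma 1]{CC}.

\begin{lemma}\label{lem:ascent}
For $p,q\in\Delta$ and $0\leq s\leq1$,
\[
\psi((1-s)p+sq)\geq\psi(p)+s\kl{p}{Tp}-s\kl{q}{Tp}.
\]
\end{lemma}

\begin{proof}
The function $p\mapsto\log\int e^{Wp}d\mu$ is convex, and its gradient at $p$ is $W^*Up$, which is $\log Tp$ plus a constant. Its tangent inequality reads $\psi(q)\geq\psi(p)+\kl{p}{Tp}-\kl{q}{Tp}$. Apply this to $(1-s)p+sq$ and use the convexity of $\KL$.
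\end{proof}

We say that a level $a$ has \emph{margin} $\gamma>0$ if $T(\PP(a-\gamma))\subset\PP(a+\gamma)$.

\begin{lemma}\label{lem:deform}
Let $\CC\subset\Delta$ be a convex set containing $T(\Delta)$, and let $a\leq a'$.
\begin{enumerate}
\item The inclusion $\PP(a)\cap\CC\subset\PP(a)$ is a homotopy equivalence. So is $\PP(a')\cap\CC\subset\PP(a)\cap\CC$, provided that $T$ maps the second set into the first.
\item The set of fixed points of $T$ is compact, and every level which is not a critical value has a margin.
\item If $[a,a']$ contains no critical value, then $\PP(a')\subset\PP(a)$ is a homotopy equivalence.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ascent}, the homotopy $(1-s)p+sTp$ preserves every set in the first statement. So $T$ is a homotopy inverse in both cases.

Suppose that $\psi(Tp_k)-\psi(p_k)\to0$. Then $\|p_k-Tp_k\|_1\to0$, by Lemma \ref{lem:ascent} and Pinsker's inequality. The functions $Up_k$ are uniformly bounded and $W^*$ is a compact operator on $L^2$, so a subsequence of $Tp_k$ converges in $L^1$ to some $p\in\Delta$. Then $p_k\to p$ in $L^1$. Since $W$ is bounded, $Tp_k\to Tp$ uniformly, and $Tp=p$. Applied to fixed points $p_k$, this proves compactness. If $a$ has no margin, we may choose $p_k$ with $a-1/k\leq\psi(p_k)\leq\psi(Tp_k)<a+1/k$, and we obtain a fixed point with $\psi(p)=a$.

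For the third statement, cover $[a,a']$ by finitely many margin intervals and apply the first with $\CC=\Delta$.
\end{proof}

We will also use the two-out-of-six property: if $f_1,f_2,f_3$ are composable maps and $f_2f_1$, $f_3f_2$ are homotopy equivalences, then so is each $f_i$.

\subsection{Proof of condensation}

Assume (A1)--(A3). To prove an estimate uniformly over $p\in\PP(-R)$, it suffices to take an arbitrary sequence $p=p_h$ and prove it along a subsequence. We therefore pass to subsequences freely.

Given base points $z=z_h$, we may assume that they converge to some $z_0$, together with their frames. Write $\xi=\xi_z$. Call a sequence of functions $f$ on $X$ or on $Y$
\begin{itemize}
\item \emph{localized} if $|f|\leq C_A(1+|\xi|)^{-A}$ for every $A$;
\item \emph{negligible} if $|f|$ is bounded by a fixed polynomial in $|\xi|$, and $\int_{B_z(b)}|f|\to0$ for every $b$.
\end{itemize}
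Neither notion changes if $z$ moves by $O(h)$. By (A1) and a covering argument, every ball $B_x(b)$ has $\mu$- and $\nu$-measure at most $C(1+b)^d$. Hence a localized sequence times a polynomial has uniformly small tail integrals, and a localized sequence times a negligible one has integral tending to zero. We also have
\begin{equation}\label{eq:flat}
\bigl|r(x,y)^2-|\xi(x)-\xi(y)|^2\bigr|\leq Ch^2(|\xi(x)|+|\xi(y)|)^4 .
\end{equation}
This is the usual expansion in normal coordinates when $x,y$ lie in a fixed small ball about $z$, and it is trivial otherwise.

The first step is to show that a lower bound on $\psi$ forces concentration near a single point.

\begin{lemma}\label{lem:local}
If $p$ is a localized sequence of densities, then $e^{Wp}$ is localized, and likewise with $X$ and $Y$ exchanged. If $p\in\PP(-R)$ is arbitrary, then $Up$ is localized for a suitable choice of base points.
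\end{lemma}

\begin{proof}
We identify densities with measures, and write $S_x$ for the section of $S$ over $x$. Suppose that, for some fixed $b$,
\begin{equation}\label{eq:mass}
p(B_z(b))\geq3/4,\qquad p(S_x)\leq1/4\ \text{ for all }x .
\end{equation}
The set $B_z(b)\setminus S_x$ has mass at least $1/2$, and on it $W(x,\cdot)\leq C_A-A\log(1+|\xi(x)|)$. Elsewhere $W\leq C$. So $Wp\leq C'_A-\frac A2\log(1+|\xi|)$, and $e^{Wp}$ is localized. A localized density is bounded and has small tails, so it satisfies \eqref{eq:mass}. This proves the first statement.

For the second, let $u=Up$ and $E=\int u\,Wp\,d\mu$, so that
\begin{equation}\label{eq:free}
\psi(p)=E+\Ent(u)+\Ent(p).
\end{equation}
Let $\delta\to0$ be a positive bound for the measures of the sections of $S$. By (A3), the integral of $e^{W/4}$ in either variable is at most $C$. Let $F\subset X\times Y$ be any measurable set with $\nu(F_x)\leq\delta$ for all $x$. Apply the Gibbs inequality $\Ent(p)+\int fp\,d\nu\leq\log\int e^fd\nu$ to $f=W(x,\cdot)/4+\log(1/\delta)1_{F_x}$, and average over $x$ with respect to $u$. Do the same in the other variable, without $F$. We obtain
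\[
\Ent(p)+E/4+\log(1/\delta)\,(u\otimes p)(F)\leq C,\qquad\Ent(u)+E/4\leq C .
\]
Adding these and using \eqref{eq:free} gives $-E/2+\log(1/\delta)(u\otimes p)(F)\leq C+R$. Since $E\leq C$, it follows that, with constants depending on $R$,
\[
E\geq-C,\qquad\Ent(p)\leq C,\qquad(u\otimes p)(F)\leq C/\log(1/\delta).
\]
Taking $F=X\times S_{x}$ gives the second half of \eqref{eq:mass}. Taking $F=S$ gives $(u\otimes p)(S)\to0$. Since $W\leq C-\log(1+r)1_{S^c}$, the bound on $E$ then yields
\[
(u\otimes p)\{r>b\}\leq C/\log(1+b)+o(1).
\]
For a large fixed $b$ this is less than $1/4$, so some $z\in X$ satisfies the first half of \eqref{eq:mass}. Thus $e^{Wp}$ is localized. Its integral is $e^{\psi(p)-\Ent(p)}\geq e^{-R-C}$, so $Up$ is localized too.
\end{proof}

Let $Z$ be a standard Gaussian vector in $\R^d$. Suppose that $e^g$ is localized and that $g+|\xi-w|^2/2$ is negligible for some $w\in\R^d$. Truncating to a large ball and using (A1), we see that for continuous $f$ of polynomial growth,
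\begin{equation}\label{eq:limit}
\int f(\xi)e^gd\nu\to\EE f(w+Z),\quad\text{respectively}\quad\int f(\xi)e^gd\mu\to\rho(z_0)\,\EE f(w+Z).
\end{equation}
A sequence of densities $p=e^g\in\Delta$ of this form will be called \emph{Gaussian with center $w$}. By \eqref{eq:flat}, $\theta(z')$ is Gaussian with center $w$ whenever $\xi(z')\to w$.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item If $Up$ is localized and the mean of $\xi$ under it tends to $w$, then $Tp$ is Gaussian with center $w$, and $\xi(\beta(p))\to w$.
\item If $p$ is Gaussian with center $w$, then $e^{\psi(p)}\to\rho(z_0)$. If also $\rho(z_0)>0$, then $Up$ is localized, and under it $\xi$ converges in law to $w+Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=Up$ be as in the first statement. We may assume that $\int|\xi-w|^2u\,d\mu\to v$. Put $N=W+|\xi(x)-\xi(y)|^2/2$. By (A3) it is bounded by a polynomial in $|\xi(x)|+|\xi(y)|$. For $b'\geq b$ and a fixed exponent $\ell'$,
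\[
\int_{B_z(b)}|N^*u|\,d\nu\leq\|u\|_\infty\|N1_{B_z(b')\times B_z(b')}\|_\square+C_b\int_{|\xi|>b'}(1+|\xi|)^{\ell'}u\,d\mu .
\]
The first term tends to zero by (A2) and \eqref{eq:flat}, and the second is uniformly small for large $b'$. So $N^*u$ is negligible. Expanding the square,
\begin{equation}\label{eq:field}
W^*u=-\tfrac12|\xi-w|^2-\tfrac12v+\text{negligible}.
\end{equation}
By Lemma \ref{lem:local} and \eqref{eq:limit}, $e^{W^*u}$ is localized and its integral tends to $e^{-v/2}$. Hence $Tp$ is Gaussian with center $w$. In $\R^D$ we have $y=z+h\xi(y)+O(h^2|\xi(y)|^2)$, so the mean of $Tp$ is within $o(h)$ of $\exp_z(hw)\in M$. This gives $\xi(\beta(p))\to w$.

For the second statement, \eqref{eq:limit} shows that $\Ent(p)\to d/2$. The derivation of \eqref{eq:field} applies to $Wp$, with $v=d$. By Lemma \ref{lem:local} and \eqref{eq:limit}, $e^{Wp}$ is localized and $\int f(\xi)e^{Wp}d\mu\to e^{-d/2}\rho(z_0)\EE f(w+Z)$. Both claims follow.
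\end{proof}

\subsection{Proof of homotopy equivalence}

It remains to locate the critical points of $\psi$. The point of the next lemma is that the first-order term $\omega$, which contains any drift or skewness of the kernel, cancels between the two halves of the transport map.

\begin{lemma}\label{lem:crit}
Assume (A1)--(A5). Then $\nabla\rho(\beta(p))\to0$, uniformly over the fixed points $p\in\PP(-R)$ of $T$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:local} and \ref{lem:gauss}, $p=Tp$ is Gaussian, $\beta(p)\to z_0$ and $\rho(z_0)\geq e^{-R}$. Replace $z$ by a minimizer of $\int r(z,\cdot)^2p\,d\nu$. By the triangle inequality this moves $z$ by $O(h)$. Minimality and the semiconcavity inequality
\[
\dist(\exp_zv,y)^2\leq\dist(z,y)^2-2\langle v,\log_zy\rangle+C|v|^2
\]
give $\int\xi p\,d\nu=0$ exactly. So under both $p$ and $u=Up$, the vector $\xi$ converges in law to $Z$, with bounded moments of every order. Let $w_h=\int\xi u\,d\mu$.

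This time write $W=-|\xi(x)-\xi(y)|^2/2+hN$, and put $\omega_0=\omega(z_0,\cdot)$. By (A4) and \eqref{eq:flat}, $N$ is polynomially bounded and $N-\omega_0(\xi(y)-\xi(x))\to0$ locally uniformly. Since $p$ has mean zero, the fixed point equations are
\[
u=\bigl[e^{-|\xi|^2/2+hNp}\bigr],\qquad p=\bigl[e^{-|\xi|^2/2+\langle w_h,\xi\rangle+hN^*u}\bigr].
\]
The two exponentials are bounded multiples of $e^{Wp}$ and $e^{W^*u}$, so they are localized. Since $|e^s-1-s|\leq s^2(1+e^s)$, the first one equals $e^{-|\xi|^2/2}(1+hNp)$ up to $h^2$ times a localized function. Multiply by $\xi$, integrate and normalize. By (A1) and (A5),
\[
w_h/h\to\nabla\log\rho(z_0)+\EE[Z\,\omega_0(Z'-Z)],
\]
where $Z'$ is an independent copy of $Z$. In particular $w_h=O(h)$, so we may expand the second exponential in the same way. Its mean is zero, which gives
\[
w_h/h\to-\EE[Z'\omega_0(Z'-Z)] .
\]
Hence $\nabla\log\rho(z_0)=-\EE[(Z+Z')\,\omega_0(Z'-Z)]$. This vanishes, because $Z+Z'$ is centered and independent of $Z'-Z$.
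\end{proof}

We can now prove Theorem \ref{thm:main}.

\begin{proof}
Let $p\in\PP(-R)$. By Lemmas \ref{lem:local} and \ref{lem:gauss}, $Tp$ and $\theta\beta(p)$ are Gaussian with the same center. Their log-ratio is negligible, so $\kl{\theta\beta(p)}{Tp}\to0$. Also $e^{-R}\leq e^{\psi(Tp)}\to\rho(z_0)$ and $\beta(p)\to z_0$. This proves item \ref{it:cond}.

Since $R$ is arbitrary, we may use these estimates with a larger $R$. As $\psi(Tp)\geq\psi(p)$, item \ref{it:cond} shows that $\beta$ maps $\PP(a)$ into $M(a-\epsilon)$. With Lemma \ref{lem:ascent}, it shows that the segment from $p\in\PP(a)$ to $\theta\beta(p)$ stays in $\PP(a-\epsilon)$. Lemma \ref{lem:gauss} applied to $p=\theta(z)$ gives
\[
\psi(\theta(z))=\log\rho(z)+o(1),\qquad\dist(\beta\theta(z),z)=o(h),
\]
uniformly on $M(-R)$. So $\theta$ maps $M(a)$ into $\PP(a-\epsilon)$, and short geodesics give a homotopy from $\beta\theta$ to the inclusion. This proves item \ref{it:inter}.

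For items \ref{it:low} and \ref{it:reg}, choose $\epsilon$ so that the hypothesis on $I$ also holds on its closed $4\epsilon$-neighborhood. A fixed point $p$ with $\psi(p)$ within $2\epsilon$ of $I$ has $\log\rho(\beta(p))$ within $3\epsilon$ of $I$, by item \ref{it:cond}. In item \ref{it:low} there is no such point of $M$. In item \ref{it:reg}, $|\nabla\rho|$ is bounded below at such points, contradicting Lemma \ref{lem:crit} for small $h$. So $\psi$ has no critical value within $2\epsilon$ of $I$. For $a\in I$, consider
\[
M(a+\epsilon)\xrightarrow{\ \theta\ }\PP(a)\xrightarrow{\ \beta\ }M(a-\epsilon)\xrightarrow{\ \theta\ }\PP(a-2\epsilon).
\]
Both double composites are homotopic to inclusions. The first inclusion is a homotopy equivalence by Morse theory, and the second by Lemma \ref{lem:deform}. Therefore $\PP(a)\simeq M(a-\epsilon)\simeq M(a)$.
\end{proof}

\subsection{Relation to moving kernels}\label{sec:moving}

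Let $V$ be a smooth function on $M$. Let $K_s(x,y)$ be the transition density, with respect to volume, of the Langevin diffusion with generator $\mathcal L=\frac12\Delta_M+\nabla V\cdot\nabla$. We use two standard facts, valid for $0<s\leq1$. The first is the pair of Gaussian bounds \cite{SC}
\begin{equation}\label{eq:K1}
C^{-1}s^{-d/2}e^{-C\dist(x,y)^2/s}\leq K_s(x,y)\leq Cs^{-d/2}e^{-\dist(x,y)^2/(Cs)} .
\end{equation}
The second is the short-time expansion \cite{Lud}, applied to the Schr\"odinger operator $e^V\mathcal Le^{-V}$. On a fixed neighborhood of the diagonal it gives
\begin{equation}\label{eq:K2}
\log\bigl((2\pi s)^{d/2}K_s(x,y)\bigr)=-\frac{\dist(x,y)^2}{2s}+V(y)-V(x)+O(s+\dist(x,y)^2).
\end{equation}

Let $k_h(x,\cdot)$ be any of the following families of probability densities on $M$:
\begin{itemize}
\item[(i)] the Langevin kernels $K_{h^2}(x,\cdot)$;
\item[(ii)] the anisotropic Gaussians $[\exp(-(y-x)^{\mathsf T}G(x)(y-x)/2h^2)]$, where $M\subset\R^D$, the matrix $G(x)$ is smooth and positive definite, and $M$ carries the metric $G|_{TM}$;
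\item[(iii)] either of these, multiplied by the Metropolis factor $\min(1,\rho(y)/\rho(x))$ and renormalized, when $\rho>0$.
\end{itemize}

\begin{cor}\label{cor:moving}
Let $x_1,x_2,\ldots$ be independent samples from a smooth probability density $\rho\geq0$ on $M$. Suppose $h=h_n\to0$ and $nh^{d+2}/\log n\to\infty$. Almost surely, for every regular value $c>0$ of $\rho$ and all large $n$,
\[
\Bigl\{p:\ \frac1{n(2\pi h^2)^{d/2}}\sum_{i=1}^n\exp\bigl(-\kl{p}{k_h(x_i,\cdot)}\bigr)\geq c\Bigr\}\ \simeq\ \{z\in M:\rho(z)\geq c\}.
\]
For $c<\min\rho$ it suffices that $nh^d/\log n\to\infty$.
\end{cor}

\begin{proof}
With $\Gamma=(2\pi h^2)^{d/2}$, take $\mu=(n\Gamma)^{-1}\sum\delta_{x_i}$, $\nu=\vol/\Gamma$ on $Y=M$, and $e^W=\Gamma k_h$. The left side is then $\PP(\log c)$.

Taylor expansion gives (A1) and (A5) for $\nu$ and for $\EE\mu$. It suffices to check (A1) for countably many Lipschitz functions. Apply Bernstein's inequality on a net of points and frames of polynomial size. Almost surely, the integrals against $\mu$ differ from their expectations by $O((\log n/nh^d)^{1/2})$ uniformly. This is $o(h)$ under the first hypothesis and $o(1)$ under the second.

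In case (i), (A4) follows from \eqref{eq:K1} and \eqref{eq:K2}, with $\omega(x,\xi)=\langle\nabla V(x),\xi\rangle$. In case (ii), the quadratic form is comparable to $\dist(x,y)^2$ and equals $\dist(x,y)^2+\kappa_x(\log_xy)+O(\dist(x,y)^4)$ for a cubic form $\kappa_x$. The normalizing constant is $\Gamma(1+O(h^2))$, so (A4) holds with $\omega=-\kappa/2$. Case (iii) adds to $\omega$ the function $\min(0,\langle\nabla\log\rho,\xi\rangle)$ minus its Gaussian mean. In every case $-C(1+r^2)\leq W\leq C-r^2/C$, which gives (A3) with $S$ empty, and (A4) implies (A2).
\end{proof}

\section{Stochastic neighbors random walks}\label{sec:sne}

We now turn to the pipeline of \cite[Section 4]{CC}. Given $x_1,\ldots,x_n\in\R^D$, let $P=(p_{ij})$ have zero diagonal and rows $[\exp(-\lambda_i\|x_i-x_j\|^2)]_{j\neq i}$. As in $t$-SNE \cite{tSNE}, $\lambda_i$ is chosen so that each row has entropy $H$. Let $Q=Q(t)=\exp(-t(\Id-P))$, and define $\psi$ by \eqref{eq:psi} with $c_i=1$. That formula makes sense for any positive matrix, since row sums can be absorbed into the $c_i$.

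\begin{thm}\label{thm:sne}
Let $M\subset\R^D$ be a closed connected smooth submanifold of dimension $d\geq1$, and let $x_1,x_2,\ldots$ be independent samples from a smooth positive density on $M$. Suppose that $H=H_n$ and $t=t_n$ satisfy
\[
(\log n)^{2d+60}\leq t\leq e^H/(\log n)^6,\qquad e^Ht^{d/2}=o(n),
\]
and put $a_*=H+\frac d2\log(t/e)$.
\begin{enumerate}
\item Almost surely, for all $0<\epsilon<R$ and all large $n$,
\[
\PP(a_*+\epsilon)=\emptyset,\qquad\PP(a)\simeq M\quad\text{for all }a\in[a_*-R,\,a_*-\epsilon].
\]
\item The same holds if $Q$ is replaced by a matrix $\tilde Q$ of the following form, for any fixed $\Lambda\geq1$. Let the $\zeta_{ij}\in[-\Lambda,\Lambda]$ be centered random variables, independent of each other and of the sample. Let $S$ be any set of positions, possibly depending on the sample and on $\zeta$, with $o(e^{a_*})$ elements in each row and column. Outside $S$ we have $\tilde q_{ij}=e^{\zeta_{ij}}q_{ij}$, and on $S$ the entries are arbitrary subject to $q_{ij}/\Lambda\leq\tilde q_{ij}\leq\Lambda e^{-a_*}$.
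\end{enumerate}
\end{thm}

By \cite[Theorem 1]{CC}, the transport shapes at these levels are then homotopy equivalent to $M$ as well. The threshold $a_*$ depends on the data only through $d$. The reason is that calibrating the entropy replaces the metric by one in which the sample is uniform.

The proof shows that the largest entries of $Q$ have order $e^{-a_*}$. So $e^{a_*}$ is the effective number of neighbors of a point, and the adversary may join distant points as strongly as the closest ones. The bound $o(e^{a_*})$ cannot be relaxed to $O(e^{a_*})$. Indeed, if a square block of side at least $2e^{a_*}$ is filled with the value $e^{-a_*}$, then the uniform distribution on its columns has $\psi\geq a_*+\log4$.

The theorem is asymptotic, and the exponent $2d+60$ is not optimized. It does not cover fixed $H$, nor the row truncation, low-rank factorization and final triangulation used in the experiments of \cite{CC}.

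\subsection{One step of the walk}

Let $\rho_0$ be the sampling density with respect to the induced metric $g_0$. From now on $M$ carries the metric $\rho_0^{2/d}g_0$, whose volume measure is the sampling distribution. Let $K_s$ be the Langevin kernel for $V=\frac{d+2}{2d}\log\rho_0$. Put $k=e^H$ and $L=\log n$, define $\sigma$ by $k=n(2\pi e\sigma^2)^{d/2}$, and set
\[
h=\sigma\sqrt t,\qquad\eta=\sqrt{L/k}+\sigma^2,\qquad\tau=e^{-L^2}.
\]
Then $e^{a_*}=n(2\pi h^2)^{d/2}$, so $h\to0$. For large $n$ the hypotheses give
\begin{equation}\label{eq:sizes}
n^{-1}\leq\sigma\leq L^{-d-30},\qquad k^{-1/2}\leq L^{-d-33},\qquad\eta\sqrt t\leq2L^{-5/2}.
\end{equation}
Each probabilistic estimate below fails with probability $O(n^{-2})$, so almost surely they all hold for large $n$.

\begin{lemma}\label{lem:step}
Write $v_l=\sigma^{-1}\log_{x_i}x_l$. Uniformly in $i$ and $l\neq i$,
\begin{gather}
\sum_lp_{il}v_l=\sigma\nabla V(x_i)+O(\eta),\qquad\sum_lp_{il}v_lv_l^{\mathsf T}=\Id+O(\eta),\label{eq:mom}\\
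C^{-1}e^{-C|v_l|^2}\leq kp_{il}\leq Ce^{-|v_l|^2/C},\label{eq:tail}\\
np_{il}+\tau^2=\bigl(1+O(L^6(\sigma+\eta))\bigr)\bigl(K_{\sigma^2}(x_i,x_l)+\tau^2\bigr).\label{eq:one}
\end{gather}
\end{lemma}

\begin{proof}
Let $x=x_i$ and $v=\sigma^{-1}\log_xy$, and put $\Phi(y)=\rho_0(x)^{2/d}\|x-y\|^2/\sigma^2$. This is comparable to $|v|^2$ on all of $M$. Integrating the Euclidean speed along the geodesic from $x$ to $y$ gives
\begin{equation}\label{eq:chord}
\Phi=|v|^2-\tfrac\sigma d|v|^2\langle\nabla\log\rho_0(x),v\rangle+O(\sigma^2|v|^4).
\end{equation}
The volume element is $\sigma^d(1+O(\sigma^2|v|^2))\,dv$.

Consider the weights $e^{-\alpha\Phi/2}$ for $\alpha\in[1/2,2]$. Let $f$ be $1$, $\Phi$, or a monomial of degree at most two in $v$. Condition on $x_i$, and apply Bernstein's inequality on a fine grid of values of $\alpha$. We find that $(n\sigma^d)^{-1}\sum_{l\neq i}(fe^{-\alpha\Phi/2})(x_l)$ is within $O(\sqrt{L/k})$ of its mean, uniformly in $i$ and $\alpha$. The cubic term in \eqref{eq:chord} is odd, so it contributes only $O(\sigma^2)$ to the means, except when $f$ is linear. Hence the normalized weights have entropy
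\[
\log\bigl(n(2\pi\sigma^2/\alpha)^{d/2}\bigr)+\tfrac d2+O(\eta)=H-\tfrac d2\log\alpha+O(\eta).
\]
The entropy is decreasing in $\alpha$, so the calibrated row exists and has $\alpha=1+O(\eta)$. This gives \eqref{eq:tail} and the second moment. The first moment is
\[
\tfrac\sigma{2d}\,\EE\bigl[Z|Z|^2\langle\nabla\log\rho_0,Z\rangle\bigr]+O(\eta)=\sigma\tfrac{d+2}{2d}\nabla\log\rho_0+O(\eta).
\]
For $|v_l|\leq L^2$, \eqref{eq:one} follows from \eqref{eq:chord} and \eqref{eq:K2}. For $|v_l|>L^2$, both $np_{il}$ and $K_{\sigma^2}(x_i,x_l)$ are at most $e^{-L^4/C}$, which is less than $\sigma\tau^2$.
\end{proof}

\subsection{Matrix exponentials}

We need one more fact about heat kernels. On a closed manifold with $V=0$, and for $0<s\leq1$, the estimates of \cite{ST,Hsu} give
\[
|\nabla_x^jK_s(x,y)|\leq C_j\bigl(\dist(x,y)/s+s^{-1/2}\bigr)^jK_s(x,y).
\]
To include the drift, give $M\times S^1$ the metric $g+e^{4V}d\vartheta^2$, where $g$ is the metric of $M$. Half of its Laplacian acts as $\mathcal L$ on functions of $M$, so $K_s$ is the integral of its heat kernel over a fiber. The points of the fiber at distance more than $L^2\sqrt s$ are controlled by the Gaussian upper bound. We conclude that
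\begin{equation}\label{eq:K3}
|\nabla^jK_s|\leq C(L^2/\sqrt s)^j(K_s+\tau^2)\qquad(\sigma^2\leq s\leq1,\ j\leq4).
\end{equation}
This holds in either variable, since $e^{2V(x)}K_s(x,y)$ is symmetric.

\begin{lemma}\label{lem:llt}
Uniformly in $i,j$ and $\sqrt t/2\leq t'\leq t$,
\[
n\,q_{ij}(t')+\tau=(1+o(1))\bigl(K_{t'\sigma^2}(x_i,x_j)+\tau\bigr).
\]
\end{lemma}

\begin{proof}
Fix $j$, and let $F_m=K_{m\sigma^2}(\cdot,x_j)+\tau$ for real $1\leq m\leq2t+1$. Then $\tau\leq F_m\leq Cn$ and $\partial_mF_m=\sigma^2\mathcal LF_m$. By \eqref{eq:K3},
\begin{equation}\label{eq:F}
|\nabla^bF_m|\leq C\Bigl(\frac{L^2}{\sigma\sqrt m}\Bigr)^bF_m\quad(b\leq4),\qquad
|\partial_m^bF_m|\leq C\Bigl(\frac{L^4}m\Bigr)^bF_m\quad(b\leq2).
\end{equation}
We claim that for all $i$ and all integers $1\leq m\leq2t$,
\begin{equation}\label{eq:claim}
\sum_lp_{il}F_m(x_l)=(1+O(\delta_m))F_{m+1}(x_i),
\end{equation}
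where
\[
\delta_m=\begin{cases}L^6(\sigma+\eta)+L^{d+1}k^{-1/2}&m<L^{20},\\ \eta L^2m^{-1/2}+L^8m^{-3/2}&m\geq L^{20}.\end{cases}
\]

Suppose first that $m<L^{20}$, and let $\phi=(K_{\sigma^2}(x_i,\cdot)+\tau^2)F_m$. The semigroup law gives $\int\phi=F_{m+1}(x_i)+O(n\tau^2)$. By \eqref{eq:K3} we have $|\nabla\log\phi|\leq CL^2/\sigma$, and so $\sup\phi\leq CL^{2d}\sigma^{-d}\int\phi$. Conditionally on $x_i$ and $x_j$, Chernoff's inequality yields
\[
\frac1n\sum_{l\neq i}\phi(x_l)=\bigl(1+O(L^{d+1}k^{-1/2})\bigr)\int\phi .
\]
The term $l=j$ has relative size $O(L^{2d}/k)$, and is absorbed in the error. Now \eqref{eq:claim} follows from \eqref{eq:one}.

Suppose next that $m\geq L^{20}$. By \eqref{eq:tail}, the terms with $|v_l|>L^2$ contribute $O(e^{-L^4/C})$ to \eqref{eq:claim} and to \eqref{eq:mom}, and can be discarded. On the ball $|v|\leq L^2$, the function $\log F_m$ varies by $O(L^4/\sqrt m)=o(1)$. Expand $F_m$ to second order about $x_i$. By \eqref{eq:mom} and \eqref{eq:F}, the left side of \eqref{eq:claim} is the value at $x_i$ of
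\[
F_m+\sigma^2\mathcal LF_m+O\bigl(\eta L^2m^{-1/2}+L^8m^{-3/2}\bigr)F_m .
\]
On the other hand $F_{m+1}=F_m+\sigma^2\mathcal LF_m+O(L^8m^{-2})F_m$. This proves the claim.

By \eqref{eq:sizes}, $\sum_{m\leq2t}\delta_m=o(1)$. Since $P$ has nonnegative entries, relative errors multiply, and so $P^{m-1}F_1=(1+o(1))F_m$ on the sample, uniformly for $m\leq2t$. For $l\neq j$ we have $F_1(x_l)=(1+o(1))(np_{lj}+\tau)$ by \eqref{eq:one}. For $l=j$ we have $p_{jj}=0$ and $F_1(x_j)=\tau+\kappa$, with $0\leq\kappa\leq Cn/k$. Therefore
\[
n(P^m)_{ij}+\tau+\kappa(P^{m-1})_{ij}=(1+o(1))F_m(x_i).
\]
In particular $n(P^m)_{ij}\leq2F_m(x_i)$. For $m\geq L^{20}$ the third term is then $O(F_{m-1}(x_i)/k)=o(F_m(x_i))$, and it can be dropped.

Finally, $q_{ij}(t')$ is the average of $(P^m)_{ij}$ over a Poisson variable $m$ of mean $t'$. The event $|m-t'|>L^2\sqrt{t'}$ has probability $O(e^{-L^4/C})=o(\tau/n)$. Off this event we have $L^{20}\leq m\leq2t$, and \eqref{eq:F} gives $F_m/F_{t'}=1+O(L^6/\sqrt{t'})=1+o(1)$.
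\end{proof}

Lemma \ref{lem:llt} gives no lower bound for entries smaller than $\tau/n$. Their logarithms still enter $\psi$, so we bound them separately.

\begin{lemma}\label{lem:lower}
With $r=\dist(x_i,x_j)/h$, we have $\log(nh^dq_{ij})\geq-C(1+r)^6$.
\end{lemma}

\begin{proof}
If $r^4>t$, use a single jump. We have $q_{ij}\geq e^{-t}p_{ij}$ and $nh^d\geq k/C$. So \eqref{eq:tail} gives $\log(nh^dq_{ij})\geq-C-t-Ctr^2\geq-Cr^6$.

If $r^4\leq t$, let $J=\max(1,\lceil r^2\rceil)$, $t'=t/J\geq\sqrt t/2$, and $h'=h/\sqrt J$. Divide a shortest geodesic from $x_i$ to $x_j$ into $J$ equal pieces. Each has length at most $h'$. By Chernoff's inequality on a net, every ball of radius $h'\geq\sigma$ contains at least $n(h')^d/C$ sample points. Between sample points in such balls about consecutive division points, the entries of $Q(t')$ are at least $1/(Cn(h')^d)$, by Lemma \ref{lem:llt} and \eqref{eq:K1}. Since $Q=Q(t')^J$, we get $q_{ij}\geq C^{-2J}/(nh^d)$.
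\end{proof}

We can now prove Theorem \ref{thm:sne}.

\begin{proof}
Let $X=Y=\{x_1,\ldots,x_n\}$. Give each point mass $e^{-a_*}$ under both $\mu$ and $\nu$, and let $W=a_*+\log q_{ij}$. The potential of this kernel is $\psi-a_*$. By items \ref{it:inter} and \ref{it:low} of Theorem \ref{thm:main}, it suffices to show that the kernel is locally Gaussian with density $\rho=1$.

Condition (A1) follows as in Corollary \ref{cor:moving}, because $nh^d/L\to\infty$. Lemma \ref{lem:llt} and \eqref{eq:K2} show that $W+r^2/2\to0$ uniformly for bounded $r$, which gives (A2). With \eqref{eq:K1}, the same lemma gives $e^W\leq Ce^{-r^2/C}+\tau$. Since $r\leq Cn$, we have $\tau\leq C_A(1+r)^{-A}$ for every $A$. Together with Lemma \ref{lem:lower}, this is (A3).

For $\tilde W=a_*+\log\tilde q_{ij}$, condition (A3) holds with the given set $S$. To check (A2), it suffices to consider balls $B=B_z(b)$ centered at sample points. On $B\times B$, the difference $\tilde W-W-\zeta$ is bounded and is supported on a set of measure $o(1)$. The ball contains $J\leq Ce^{a_*}$ points. Hoeffding's inequality, with a union bound over sign vectors, gives
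\[
\Pr\bigl(\|\zeta1_{B\times B}\|_\square>\delta\bigr)\leq4^J\exp\bigl(-\delta^2e^{4a_*}/(2\Lambda^2J^2)\bigr).
\]
For each fixed $\delta>0$ this is $O(n^{-3})$, because $e^{a_*}\geq k\geq L^2$. A union bound over the $n$ centers finishes the proof.
\end{proof}

\section{Arbitrary kernels at a fixed scale}\label{sec:cut}

We finish by dropping the manifold. In this section all measures are probability measures. The \emph{cut distance} $\delta_\square(W,W')$ between two kernels is the infimum of $\|W-W'\|_\square$ over all couplings of $\mu$ with $\mu'$ and of $\nu$ with $\nu'$. Primes denote objects attached to $W'$.

\begin{thm}\label{thm:cut}
Let $W$ be any kernel with $|W|\leq\Lambda$.
\begin{enumerate}
\item The potential $\psi$ has finitely many critical values, and every other level has a margin.
\item Suppose $a$ has margin $\gamma$. If $|W'|\leq\Lambda$ and $\delta_\square(W,W')<\frac16e^{-10\Lambda}\gamma$, then $\PP'(a)\simeq\PP(a)$.
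\end{enumerate}
\end{thm}

\begin{proof}
The first item follows the proof of the analytic Morse-Sard theorem \cite{FNSS}. The map $T$ is real analytic on $L^\infty(\nu)$. Its derivative is compact, since it factors through the compact operator $W:L^2\to L^2$ and then the bounded operator $W^*:L^2\to L^\infty$. So $\Id-T$ is Fredholm. By Lyapunov-Schmidt reduction, the fixed point set is locally the image of a finite-dimensional real analytic set under an analytic embedding. Such a set is locally connected by piecewise smooth arcs \cite{Loj}. These arcs consist of critical points, so $\psi$ is constant along them. Thus $\psi$ is locally constant on the fixed point set, and the first item follows from Lemma \ref{lem:deform}.

For the second item, we first check that pulling a kernel back along measure-preserving maps changes nothing. Let $\pi$ be the map onto $Y$, let $p$ be a density upstairs, and let $\bar p$ be the density of its pushforward. Upstairs, the transport map sends $p$ to $(T\bar p)\circ\pi$. By Jensen's inequality the potential of $p$ is at most $\psi(\bar p)$, with equality if $p=\bar p\circ\pi$. So margins are preserved. Homotopy types are preserved by Lemma \ref{lem:deform}, with $\CC$ the set of pulled-back densities.

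We may therefore assume that both kernels live on the same spaces, and that $\delta=\|W-W'\|_\square<\gamma/(6A^5)$, where $A=e^{2\Lambda}$. Both transport maps take values in $\CC=\{p\in\Delta:A^{-1}\leq p\leq A\}$. On functions bounded by $\Lambda$, the maps $f\mapsto\log\int e^f$ and $f\mapsto[e^f]$ are Lipschitz for the $L^1$ norm, with constants $A$ and $2A$. For $p\in\CC$ we have $\|Wp-W'p\|_1\leq A\delta$, and hence
\[
|\psi(p)-\psi'(p)|\leq A^2\delta,\qquad\|Up-U'p\|_1\leq2A^2\delta .
\]
It follows that $\|W^*Up-W'^*U'p\|_1\leq A\delta+2\Lambda A^2\delta\leq A^3\delta$, and that $\|Tp-T'p\|_1\leq2A^4\delta$. The function $\psi$ is $3\Lambda$-Lipschitz on $\CC$ for the $L^1$ norm, so
\[
|\psi(Tp)-\psi'(T'p)|\leq(6\Lambda A^4+A^2)\delta\leq3A^5\delta<\gamma/2 .
\]
Intersect all super-level sets with $\CC$. Since $|\psi-\psi'|<\gamma/6$ there, we have
\[
\PP'(a+\gamma/2)\subset\PP(a+\gamma/4)\subset\PP'(a)\subset\PP(a-\gamma/4).
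\]
The margin shows that $T$ maps the fourth set into the second. With the previous estimate, it shows that $T'$ maps the third into the first. By Lemma \ref{lem:deform} and two-out-of-six, all three inclusions are homotopy equivalences. Hence $\PP'(a)\simeq\PP(a+\gamma/4)\simeq\PP(a)$.
\end{proof}

For example, let $W$ be continuous on a product of compact metric spaces, of any dimension and with any singularities. Suppose that the empirical measures of points $x_i$ and $y_j$ converge weakly to $\mu$ and $\nu$, as they do for independent samples or for the states of an ergodic Markov chain. Since $\|\cdot\|_\square\leq\|\cdot\|_1$, the matrices $W(x_i,y_j)$ with uniform weights converge to $W$ in the cut distance. At each level outside a finite set, their super-level sets therefore eventually have exactly the homotopy type of $\PP(a)$. This remains true if an adversary rewrites a small fixed fraction of the entries, including whole rows and columns, with any values in $[-\Lambda,\Lambda]$.

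In particular, take $W=\log k_h$ for one of the kernels of Section \ref{sec:moving}, with $\mu=\rho\vol$ and $\nu$ the normalized volume. Fix a regular value $c>0$ of $\rho$, and then a sufficiently small $h$. Theorem \ref{thm:main} shows that the corresponding level is not critical and has the homotopy type of $\{\rho\geq c\}$. So that homotopy type is also recovered from a finite, partly corrupted matrix whose rows come from a Markov chain Monte Carlo run.

\end{document}
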